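# Sharp Dimension-Free Bounds on the Number of Local Minimizers in Sparsity Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares problems with an arbitrary bounded operator $A$ on $\ell^2$, data $b$ and penalty $\beta\sum_i|x_i|^p$ are studied. For $0<p<1$ there are at most $(C_pK/s)^{(2/p-1)s}$ local minimizers with $s$ nonzero entries, and at most $e^{C_p'K}$ in all, where $K=|b|_2^2(\|A\|^p/(p\beta))^{2/(2-p)}$. The same bounds hold for the supports of the stationary points belonging to all parameters $\ge\beta$ together. The first bound is attained, up to the value of the constant, whenever $s\le c_pK$. Dimension-free bounds on the number of supports are also obtained for $p=1$ and, if the quadratic part is coercive, for $p=0$. The proofs use a convex problem with random weights. For $0<p<1$ they yield a randomized method that lists all local minimizers by solving a number of convex problems which is exponential in $K$ and independent of the dimension.

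**Keywords** $\ell^p$-optimization, Lagrange multipliers, complementarity system, number of local minimizers, regularization path, random weights.

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\ell^2}\ J(x)=\frac12|Ax-b|_2^2+\beta\sum_{i=1}^\infty|x_i|^p. \tag{1.1}$$

Here $0\ne A\in\mathcal L(\ell^2)$, $0\neq b\in\ell^2$, $\beta>0$, $0\le p\le1$ and $0^0=0$. Matrices are included by adding zero rows and columns. We put $A_i=Ae_i$ and $Q=A^*A$, and write $A_S$, $Q_S$ for the restrictions to an index set $S$. The Lagrange multiplier of $x$ is

$$\lambda=\lambda(x)=A^*(b-Ax).$$

For $p>0$ we call $x$ *stationary* if

$$\lambda_ix_i=\beta p\,|x_i|^p\quad\text{for all } i. \tag{1.2}$$

Ito and Kunisch [IK] derived necessary optimality conditions for (1.1) in the form of complementarity systems, which imply (1.2) when $p>0$. For $p=0$ they proved that under diagonal dominance at most one solution has a sufficiently large complementarity margin. This leaves open how far the necessary conditions narrow down the search for a general operator. In $\mathbb R^n$ there are $\binom ns$ possible supports of size $s$, and in $\ell^2$ there are infinitely many.

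We answer this question with no assumption on $A$ beyond boundedness. For $p>0$ let

$$\nu=\frac2p-1,\qquad K=|b|_2^2\Big(\frac{\|A\|^p}{p\beta}\Big)^{\frac2{2-p}}. \tag{1.3}$$

The main result is that for $0<p<1$ at most

$$\Big(\frac{C_pK}{s}\Big)^{\nu s} \tag{1.4}$$

sets of size $s$ support a stationary point. This remains true if all regularization parameters $\ge\beta$ are admitted at once. Each support carries at most one local minimizer. For $s\le c_pK$ there are problems with $(c_pK/s)^{\nu s}$ global minimizers having $s$ nonzero entries, so only the constant in (1.4) can be improved.

For a single stationary point, the inequality $|\lambda|_2\le\|A\||b|_2$ leaves few indices at which the multiplier is large. The difficulty is that $\lambda$ changes with the support, so that using one column can make other columns eligible. We show that this dependence costs little.

We next describe related work. Existence of minimizers for $p>0$ is proved in [Z]. Finite support of minimizers in sequence spaces is treated in [BLR, G, IK], and [CXY, IK] give lower bounds for their nonzero entries. These results restrict the size of a support, whereas our concern is the number of supports. In finite dimensions, the minimizers for $p=0$ are described in [N] and paths of critical points for $0<p<1$ in [YA]. The problem is strongly NP-hard for $p<1$ [CGWY]. For $p=1$ the regularization path in $\mathbb R^n$ can have $(3^n+1)/2$ segments [MY]. We know of no published bound on the number of local minimizers of (1.1) that is independent of the dimension.

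Our method borrows the principle of Clarkson and Shor [CS] of counting configurations through the probability that they appear in a random experiment. Related counts that do not depend on the number of constraints can be found in [C, GW]. The experiment used here is an elastic net [ZH] with random weights. Random $\ell^1$ weights were used for variable selection in [MB]. In the geometric applications a set of constraints determines a point, while here a support carries a continuum of candidates. We handle this by a change of variables, based on the linear systems of the monotone scheme in [IK, Section 4], and by an estimate for holomorphic functions.

The paper is organized as follows. Section 2 collects consequences of the optimality conditions, and Section 3 analyzes the random problem. Section 4 proves (1.4) and a bound for general penalties, which covers $p=1$ and the coercive case of $p=0$. Section 5 treats a fixed operator as $\beta\to0^+$. Section 6 presents the randomized method, and Section 7 contains the examples that show sharpness.

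## 2 Necessary Optimality and Aligned Multipliers

We call $x$ *aligned* if its support $S$ is finite and $\lambda_ix_i>0$ for all $i\in S$. Such vectors have a convenient parametrization. For finite $S$ and $z\in(0,\infty)^S$ put

$$\lambda(S,z)=A^*\big(I+A_S\operatorname{diag}(z)A_S^*\big)^{-1}b,\qquad F_S(z)=\prod_{i\in S}\lambda_i(S,z). \tag{2.1}$$

The vector with entries $x_i=z_i\lambda_i(S,z)$ on $S$ and $0$ elsewhere has multiplier $\lambda(S,z)$, and it solves

$$\big(Q_S+\operatorname{diag}(z)^{-1}\big)x_S=A_S^*b. \tag{2.2}$$

It is aligned with support $S$ if $F_S(z)\neq0$. Conversely, every aligned vector arises in this way, with $z_i=x_i/\lambda_i$.

For $0<p\le1$ we call $x\in\ell^2$ *admissible* if

$$\lambda_ix_i\ge\beta p\,|x_i|^p\quad\text{for all }i. \tag{2.3}$$

This includes the stationary points for every penalty $\sum_i\beta_i|x_i|^p$ with $\beta_i\ge\beta$. The substitutions

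$$(A,x,\beta)\mapsto(A/t,\,tx,\,t^{-p}\beta),\qquad (b,x,\beta)\mapsto(tb,\,tx,\,t^{2-p}\beta),\qquad t>0,$$

preserve $K$, admissibility and minimizers. We may therefore pass to the *normalized* problem, in which $\|A\|=1$, $\beta p=1$ and $K=|b|_2^2$.

**Lemma 2.1.** *An admissible vector is aligned, has at most $K$ nonzero entries, and satisfies $\sum_i\lambda_ix_i\le\frac14|b|_2^2$.*

*Proof.* Normalize, and let $r=b-Ax$. Then $0\le\sum_i\lambda_ix_i=(r,Ax)\le\frac14|b|_2^2$. In particular $|r|_2\le|b|_2$, and

$$\sum_i(\lambda_i^2+\lambda_ix_i)\le|r|_2^2+(r,Ax)=(r,b)\le K.$$

Each index in the support contributes at least $|x_i|^{2p-2}+|x_i|^p\ge1$ to the left side. □

Local minimizers are understood with respect to the norm of $\ell^2$ and have $J(x)<\infty$. For $x$ with finite support $S$ let $D(x)=\beta p\operatorname{diag}(|x_i|^{p-2})_{i\in S}$.

**Lemma 2.2.** *Let $0<p<1$.*

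*(a) A local minimizer is stationary, and on its support $S$ it satisfies*

$$Q_S\ge(1-p)D(x). \tag{2.4}$$

*(b) Two local minimizers with the same support coincide.*

*(c) A stationary point for which $Q_S-(1-p)D(x)$ is positive definite is a local minimizer.*

*Proof.* (a) Varying one nonzero entry gives (1.2). Hence $S$ is finite by Lemma 2.1, and (2.4) is the second order condition on $\mathbb R^S$.

(b) Let $x,x'$ be local minimizers with support $S$. Put $h=x-x'$ and $\varphi(t)=\beta p|t|^{p-1}\operatorname{sgn}t$. By (1.2),

$$(Q_Sh,h)=\sum_{i\in S}\big(\varphi(x_i')-\varphi(x_i)\big)h_i.$$

If $h_i\ne0$, the $i$-th term is strictly smaller than $\frac12(|\varphi'(x_i)|+|\varphi'(x_i')|)h_i^2$. Indeed, the term is negative when $x_i$ and $x_i'$ have opposite signs. For equal signs the claim follows from strict convexity of $|\varphi'|$ on each half-line. Thus $h\ne0$ would give $(Q_Sh,h)<\frac{1-p}2((D(x)+D(x'))h,h)$, contrary to (2.4).

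(c) Split a perturbation into a part $h$ on $S$ and a part $h'$ outside $S$. For small $h$ we have $J(x+h)\ge J(x)$. Moreover,

$$J(x+h+h')\ge J(x+h)-|\lambda(x+h)|_2|h'|_2+\beta|h'|_2^p.$$

The last two terms have a nonnegative sum when $h$ and $h'$ are small. □

## 3 A Convex Problem with Random Weights

In this section $\|A\|=1$. Let $\theta>0$ and let $\zeta$ be a bounded sequence of positive numbers. Let $w_1,w_2,\dots$ be independent random variables with

$$\mathbb P(w_i\ge t)=e^{-t^2/\theta^2},\qquad t\ge0.$$

We denote by $X$ the solution of

$$\min_{x\in\ell^2}\ \frac12|Ax-b|_2^2+\sum_i\Big(w_i|x_i|+\frac{x_i^2}{2\zeta_i}\Big). \tag{3.1}$$

It exists and is unique, since the functional is proper, lower semicontinuous and strongly convex. The events $\{\operatorname{supp}X=S\}$ are disjoint. Hence a lower bound on their probabilities gives an upper bound on their number.

### 3.1 The probability of a support

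Products of vectors are taken coordinatewise.

**Proposition 3.1.** *For every set $S$ with $s\ge1$ elements,*

$$\mathbb P(\operatorname{supp}X=S)\ge\frac{e^{-|b|_2^2/\theta^2}}{\theta^{2s}}\int_{(0,1)^S}F_S(u\zeta)^2\prod_{i\in S}2(1-u_i)\,du. \tag{3.2}$$

*Proof.* Let $U$ be the open set of $u\in(0,1)^S$ with $F_S(u\zeta)\neq0$. For $u\in U$ put $z=u\zeta$, let $\lambda$ and $x$ be given by (2.1) and (2.2), and define

$$W_i(u)=(1-u_i)|\lambda_i|,\qquad i\in S.$$

Then $\lambda_i-x_i/\zeta_i=W_i(u)\operatorname{sgn}x_i$ on $S$. Therefore $x$ solves (3.1) whenever

$$w_i=W_i(u)\ \text{ for } i\in S,\qquad w_i\ge|\lambda_i|\ \text{ for }i\notin S. \tag{3.3}$$

The map $W$ is injective on $U$. In fact $W(u)$ determines $x$ as the unique solution of (3.1) restricted to $S$, and $x$ determines $z_i=x_i/\lambda_i$.

We now estimate the Jacobian of $W$. Put

$$t_i=\frac1{z_i}-\frac1{\zeta_i}=\frac{1-u_i}{u_i\zeta_i},\qquad T=\operatorname{diag}(t),\qquad H=Q_S+\operatorname{diag}(\zeta_S)^{-1},\qquad G=(H+T)^{-1}.$$

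Then $x_S=GA_S^*b$ and $W_i=t_i|x_i|$. Since $\partial x_i/\partial t_j=-G_{ij}x_j$, we obtain

$$\frac{\partial\log W_i}{\partial\log t_j}=\delta_{ij}-x_i^{-1}G_{ij}t_jx_j.$$

This matrix is similar to $I-GT=GH$. Because $H^{-1}\le\operatorname{diag}(\zeta_S)$, its determinant satisfies

$$\det(GH)=\frac1{\det(I+T^{1/2}H^{-1}T^{1/2})}\ge\prod_{i\in S}\frac1{1+t_i\zeta_i}=\prod_{i\in S}u_i.$$

Together with $|\partial\log t_i/\partial u_i|=1/(u_i(1-u_i))$ this gives

$$\Big|\det\frac{\partial\log W}{\partial u}\Big|\ge\prod_{i\in S}\frac1{1-u_i}.$$

The density of $\log w_i$ at the point $\log W_i$ is $2\theta^{-2}W_i^2e^{-W_i^2/\theta^2}$. For given $u$, the inequalities in (3.3) hold with probability $\exp(-\sum_{i\notin S}\lambda_i^2/\theta^2)$. Changing variables, we find

$$\mathbb P(\operatorname{supp}X=S)\ge\int_U\exp\Big(-\frac1{\theta^2}\Big(\sum_{i\in S}W_i^2+\sum_{i\notin S}\lambda_i^2\Big)\Big)\prod_{i\in S}\frac{2(1-u_i)\lambda_i^2}{\theta^2}\,du.$$

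Finally, $W_i\le|\lambda_i|$, and $|\lambda|_2\le|b|_2$ by (2.1). □

**Remark 3.1.** Summing (3.2) with $\theta^2=|b|_2^2/s$ gives

$$\sum_{|S|=s}\int_{(0,1)^S} F_S(u\zeta)^2\prod_{i\in S}2(1-u_i)\,du\le\Big(\frac{e|b|_2^2}{s}\Big)^s.$$

In the limit $\zeta\to0$ all multipliers equal $A^*b$, and this is the usual estimate for an elementary symmetric function. Thus the same bound survives when each set $S$ has its own multiplier.

### 3.2 A pointwise estimate

We need to bound the integral in (3.2) from below by a single value of $F_S^2$. The function $F_S$ can change sign very close to the given point, so we use its holomorphic extension.

**Lemma 3.1.** *Let $f$ be holomorphic near the polydisc $\{\xi\in\mathbb C^s:|\xi|_\infty\le2\}$. Suppose that $f(0)=1$ and that $|f|\le2^{Ls}$ on the polydisc, where $L\ge1$. Then*

$$\int_{[0,1]^s}|f|^2\,d\xi\ge(60L)^{-2s}.$$

*Proof.* Let $m=\lceil2L\rceil+6$, and let $g$ be the Taylor polynomial of $f$ of total degree $ms$. Cauchy's estimate for $\tau\mapsto f(\tau\xi)$ bounds the homogeneous part of degree $j$ by $2^{Ls-j}$ on $[0,1]^s$. Since $L-m\le-m/2-3$ and $2^{m/2}\ge m+1$, we have on this cube

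$$|f-g|\le2^{(L-m)s}\le(6(m+1))^{-s}.$$

The orthonormal Legendre polynomial of degree $j$ on $[0,1]$ has square $2j+1$ at $0$. Expanding $g$ in products of these polynomials and applying the Cauchy–Schwarz inequality gives

$$1=|g(0)|^2\le\|g\|_{L^2}^2\sum_{j_1+\dots+j_s\le ms}\ \prod_{i=1}^s(2j_i+1).$$

Each product is at most $(2m+1)^s$, by the inequality of arithmetic and geometric means. The number of terms is $\binom{ms+s}{s}\le(e(m+1))^s$. Hence $\|g\|_{L^2}\ge(3(m+1))^{-s}$, and therefore $\|f\|_{L^2}\ge(6(m+1))^{-s}$. It remains to note that $m+1\le10L$. □

We now randomize $\zeta$ as well. Let $s\ge1$, and let $\pi$ be a finitely supported probability distribution on $\{0,1,2,\dots\}$. The experiment $\mathcal E(s,\pi)$ consists in solving (3.1) with

$$\theta^2=\frac{|b|_2^2}{s},\qquad\zeta_i=2^{N_i+3},$$

where the $N_i$ have law $\pi$ and are independent of each other and of $w$.

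**Proposition 3.2.** *Let $x$ be aligned, with multiplier $\lambda$ and support $S$ of size $s$. Put*

$$z_i=\frac{x_i}{\lambda_i},\qquad y_i=1+z_i,\qquad k_i=\lfloor\log_2y_i\rfloor,\qquad\Delta=-\frac1s\sum_{i\in S}\log\frac{y_i\lambda_i^2}{\theta^2}.$$

*Then $\Delta\ge0$, and in the experiment $\mathcal E(s,\pi)$,*

$$\mathbb P(\operatorname{supp}X=S)\ge\prod_{i\in S}\frac{10^{-6}\,\pi(k_i)}{(1+\Delta)^2}\,\frac{\lambda_i^2}{\theta^2}. \tag{3.4}$$

*Proof.* Let $M=I+A_S\operatorname{diag}(z)A_S^*$ and $V=M^{-1/2}A_S\operatorname{diag}(y)^{1/2}$. From $A_SA_S^*\le I$ we get $A_S\operatorname{diag}(y)A_S^*\le M$, so that $\|V\|\le1$. By (2.1),

$$\operatorname{diag}(y)^{1/2}\lambda_S\big(S,z+\tfrac14y\xi\big)=V^*\Big(I+\tfrac14V\operatorname{diag}(\xi)V^*\Big)^{-1}M^{-1/2}b.$$

The right side is holomorphic near $\{|\xi|_\infty\le2\}$. Its norm is at most $2|b|_2$ on this polydisc and at most $|b|_2$ at $\xi=0$. Apply the inequality of the means to the squared moduli of its entries. At $\xi=0$ this gives $\Delta\ge0$. On the polydisc it shows that

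$$f(\xi)=F_S(z+\tfrac14y\xi)/F_S(z)\qquad\text{satisfies}\qquad|f|^2\le(4e^\Delta)^s.$$

Thus Lemma 3.1 applies with $L=1+\Delta$.

With probability $\prod_{i\in S}\pi(k_i)$ we have $N_i=k_i$ for all $i\in S$, and then $4y_i<\zeta_i\le8y_i$. Condition on such a sequence $\zeta$, and restrict the integral in (3.2) to the points

$$u_i=(z_i+\tfrac14y_i\xi_i)/\zeta_i,\qquad\xi\in[0,1]^S.$$

There $0<u_i<\frac12$ and $du_i/d\xi_i\ge\frac1{32}$. The conditional probability of $\operatorname{supp}X=S$ is therefore at least

$$(32e)^{-s}\,\big(60(1+\Delta)\big)^{-2s}\,\theta^{-2s}F_S(z)^2.$$

Since $32e\cdot60^2<10^6$, this proves (3.4). □

## 4 Number of Solutions

To sum over the size of the support we shall use

$$1+\sum_{s\ge1}\Big(\frac ts\Big)^{qs}\le\Big(\sum_{s\ge0}\frac{t^s}{s!}\Big)^q=e^{qt}\qquad\text{for } t\ge0,\ q\ge1. \tag{4.1}$$

### 4.1 Case $0<p<1$

**Theorem 4.1.** *Let $0<p<1$. There is a constant $C_p\ge1$, depending only on $p$, with the following property. For each integer $1\le s\le K$ there is a distribution $\pi_s$, depending only on $p$, $K$ and $s$, such that the experiment $\mathcal E(s,\pi_s)$ for the normalized problem satisfies*

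$$\mathbb P(\operatorname{supp}X=S)\ge\Big(\frac{C_pK}{s}\Big)^{-\nu s} \tag{4.2}$$

*whenever $S$ has $s$ elements and is the support of an admissible vector.*

*Consequently the admissible vectors have at most $(C_pK/s)^{\nu s}$ supports of size $s$, and at most $e^{\nu C_pK}$ supports in all.*

*Proof.* We write $c$ for positive constants depending only on $p$. Let

$$Y=\frac Ks=\theta^2,\qquad\eta=\frac{\nu-1}{2\nu}\in(0,1),\qquad\bar k=\log_2(1+Y^\nu).$$

Choose $\pi_s(k)$ proportional to $2^{-\eta|k-\bar k|}$ on the integers $0\le k\le\log_2(1+K^\nu)$. On this range $\pi_s(k)\ge c\,2^{-\eta|k-\bar k|}$.

Let $x$ be admissible with support $S$, and use the notation of Proposition 3.2. Put $a_i=\lambda_ix_i$ and $v_i=a_i/Y$. Lemma 2.1 gives $\sum_{i\in S}v_i\le s$. Since $x_i^2=z_ia_i$, the admissibility condition $a_i\ge|x_i|^p$ is equivalent to $z_i\le a_i^\nu$. In particular $z_i\le K^\nu$, so $k_i$ lies in the range of $\pi_s$. With $B_i=a_i^\nu/z_i\ge1$ we have

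$$z_i=\frac{Y^\nu v_i^\nu}{B_i},\qquad\frac{\lambda_i^2}{\theta^2}=\frac{v_i}{z_i}=Y^{-\nu}v_i^{1-\nu}B_i. \tag{4.3}$$

Moreover,

$$|\log(1+z_i)-\log(1+Y^\nu)|\le|\log z_i-\log Y^\nu|\le\nu|\log v_i|+\log B_i,$$

and hence

$$\pi_s(k_i)\ge c\,B_i^{-\eta}\exp\Big(-\frac{\nu-1}2|\log v_i|\Big). \tag{4.4}$$

Let $\Delta'=-\frac1s\sum_{i\in S}\log v_i$. From $y_i\lambda_i^2\ge a_i$ we obtain $\Delta'\ge\Delta\ge0$. Since $2\log v\le v$ for $v\ge1$,

$$\sum_{i\in S}|\log v_i|=s\Delta'+2\sum_{v_i\ge1}\log v_i\le s(\Delta'+1).$$

Inserting (4.3) and (4.4) into (3.4), and using $B_i^{1-\eta}\ge1$, we arrive at

$$\mathbb P(\operatorname{supp}X=S)\ge\Big(c\,Y^{-\nu}\,\frac{e^{(\nu-1)\Delta'/2}}{(1+\Delta')^2}\Big)^s.$$

Because $\nu>1$, the quotient has a positive lower bound over $\Delta'\ge0$ that depends only on $p$. This proves (4.2). The counts follow from disjointness of the events, Lemma 2.1 and (4.1). □

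**Corollary 4.1.** *Let $0<p<1$.*

*(a) Problem (1.1) has at most $(C_pK/s)^{\nu s}$ local minimizers with $s\ge1$ nonzero entries, and at most $e^{\nu C_pK}$ local minimizers in all.*

*(b) Suppose that $p$ is rational and that $A$ is injective on finitely supported sequences. Then there are at most $e^{CK}$ stationary points, where $C$ depends only on $p$. In particular this bounds the number of solutions to the complementarity system of [IK, Theorem 2.2].*

*Proof.* Part (a) follows from Theorem 4.1 and Lemma 2.2.

For (b) write $p=m/q$ with integers $0<m<q$. Fix a support $S$ of size $s$ and signs $\epsilon_i$, and substitute $x_i=\epsilon_it_i^q$ with $t_i>0$. Then (1.2) becomes

$$\epsilon_it_i^{q-m}\Big((A_i,b)-\sum_{j\in S}Q_{ij}\epsilon_jt_j^q\Big)=\beta p,\qquad i\in S.$$

If the terms of highest degree had a common complex zero $t\neq0$ with support $T$, then $Q_T$ would be singular, which is excluded. So the system has no zeros at infinity, and by Bézout's theorem it has at most $(2q-m)^s$ solutions. Each support thus carries at most $(4q)^s$ stationary points. Now apply Theorem 4.1 and (4.1). □

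### 4.2 General penalties

At the cost of a logarithmic factor, all reference to the penalty can be removed.

**Theorem 4.2.** *Let $\mu>0$ and $K_\mu=\|A\|^2|b|_2^2/\mu^2$. Consider the sets $S$ that are supports of aligned vectors with $\prod_{i\in S}|\lambda_i|\ge\mu^{|S|}$. Each of them has at most $K_\mu$ elements. For $1\le s\le K_\mu$, at most*

$$\big(10^7\,Y(1+\log Y)^3\big)^s,\qquad Y=K_\mu/s,$$

*of them have $s$ elements. Their total number is at most $e^{CK_\mu}$, with an absolute constant $C$.*

*Proof.* We may assume $\|A\|=1$. Let $S$ be such a set, of size $s\ge1$. In the notation of Proposition 3.2 we have $\prod_{i\in S}(\lambda_i^2/\theta^2)\ge Y^{-s}$, and therefore

$$\Delta+\frac1s\sum_{i\in S}\log y_i\le\log Y.$$

Both terms on the left are nonnegative. Hence $Y\ge1$, $\Delta\le\log Y$ and $\sum_{i\in S}k_i\le s\log_2Y$.

Put $h=1+\log Y$, and choose $\pi(k)$ proportional to $e^{-k/h}$ on $0\le k\le s\log_2Y$. Then $\pi(k)\ge e^{-k/h}/(2h)$, so that $\prod_{i\in S}\pi(k_i)\ge(9h)^{-s}$. By (3.4) the set $S$ occurs with probability at least $(10^7Yh^3)^{-s}$, which gives the count for size $s$. The total follows from $h^3\le4Y$ and (4.1). □

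### 4.3 Cases $p=1$ and $p=0$

For $p=0$ we adopt the setting of [IK, Section 5]. A term $\frac\alpha2(Px,x)$ is added to $J$, where $\alpha\ge0$ and $P$ is bounded, self-adjoint and nonnegative. It is assumed that

$$\hat Q=A^*A+\alpha P\ge\gamma I\quad\text{for some }\gamma>0. \tag{4.5}$$

Every global minimizer, and every solution of the complementarity system [IK, (5.2)], satisfies

$$(A^*b-\hat Qx)_i=0\quad\text{and}\quad x_i^2\ge2\beta/\hat Q_{ii}\qquad\text{for }i\in\operatorname{supp}x. \tag{4.6}$$

**Corollary 4.2.** *There is an absolute constant $C$ for which the following holds.*

*(a) For $p=1$, the minimizers belonging to all parameters $\ge\beta$ have altogether at most $\exp(C\|A\|^2|b|_2^2/\beta^2)$ different supports.*

*(b) Under (4.5), at most $\exp(C\kappa^2|b|_2^2/\beta)$ vectors $x\in\ell^2$ satisfy (4.6), where $\kappa=\|\hat Q\|/\gamma$.*

*Proof.* (a) These minimizers are aligned, with $|\lambda_i|\ge\beta$ on the support. Apply Theorem 4.2 with $\mu=\beta$.

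(b) A solution of (4.6) has finite support and is determined by it. We may assume $A^*b\ne0$, since otherwise $x=0$. Put $\tilde A=(\hat Q-\frac\gamma2I)^{1/2}$ and $\tilde b=\tilde A^{-1}A^*b$. From $\tilde A^2\ge\frac12\hat Q\ge\frac12A^*A$ we get $|\tilde b|_2^2\le2|b|_2^2$.

The multiplier of $x$ for the pair $(\tilde A,\tilde b)$ is $A^*b-\hat Qx+\frac\gamma2x$, which equals $\frac\gamma2x_i$ on the support. Thus Theorem 4.2 applies to this pair with $\mu^2=\gamma^2\beta/(2\|\hat Q\|)$, and $K_\mu\le4\kappa^2|b|_2^2/\beta$. □

## 5 Growth as $\beta\to0^+$

We now fix $A$ and $p\in(0,1)$, and allow constants to depend on both. Let $N(\beta)$ be the largest number of local minimizers of (1.1) over all data with $|b|_2\le1$. The next theorem identifies the operators for which the exponential order in Corollary 4.1 is reached. It also shows that decay of the singular values lowers this order.

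**Theorem 5.1.** *As $\beta\to0^+$ the following holds.*

*(a) If $|A_i|_2$ does not tend to $0$, then $c\beta^{-2/(2-p)}\le\log N(\beta)\le C\beta^{-2/(2-p)}$ for some $c,C>0$.*

*(b) If $|A_i|_2\to0$, then $\log N(\beta)=o(\beta^{-2/(2-p)})$.*

*(c) If $A$ is compact with singular values $\sigma_j=O(j^{-a})$, $a>0$, then $\log N(\beta)=O(\beta^{-2/(2-p+2ap)})$. This order is attained by $A=\operatorname{diag}(j^{-a})$.*

*(d) If $A$ is compact with $\sigma_j=O(e^{-aj})$, $a>0$, then $\log N(\beta)=O(\log^2(1/\beta))$.*

*Proof.* We start with two observations. First, let $\rho,t>0$ satisfy

$$\beta p<\rho^2(t/2)^{2-p}. \tag{5.1}$$

Then the derivative of $x\mapsto\frac12\rho^2(x-t)^2+\beta x^p$ changes sign on $[t/2,t]$, and the second derivative is positive there. So this function has a nondegenerate positive local minimizer.

Second, let $x$ be a local minimizer of (1.1) with support $S$, where $|b|_2\le1$. Put $a_i=\beta p|x_i|^p$ and $B=(\beta p)^{-2/(2-p)}$. Lemmas 2.1 and 2.2 give

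$$Q_S\ge(1-p)\operatorname{diag}\big((Ba_i)^{-\nu}\big),\qquad\sum_{i\in S}a_i\le\frac14. \tag{5.2}$$

(a) The upper bound follows from Corollary 4.1. For the lower bound let $\rho=\limsup|A_i|_2$, and let $s$ be the largest integer below $\frac1{16}\rho^{2p/(2-p)}B$. Then $t=1/(2\rho\sqrt s)$ satisfies (5.1).

Since $A_i\rightharpoonup0$, there are sets $S$ of size $s$ with $Q_S$ arbitrarily close to $\rho^2I$. For such a set, $b=t\sum_{i\in S}A_i$ has $|b|_2\le1$. In the limit $Q_S=\rho^2I$ the problem on $\mathbb R^S$ separates, and each subset of $S$ supports a stationary point with positive definite Hessian on that subset. By the implicit function theorem these $2^s$ points persist when $Q_S$ is close enough to $\rho^2I$. They are local minimizers by Lemma 2.2(c).

(b) Fix a small $\varepsilon>0$, and suppose that a local minimizer has $s\ge\varepsilon B$ nonzero entries. At least half of them have $a_i\le1/s$. By (5.2) their columns satisfy $|A_i|_2^2\ge(1-p)\varepsilon^\nu$. Only finitely many columns have this property, so this is impossible for small $\beta$. Corollary 4.1 then gives

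$$N(\beta)\le(1+\varepsilon B)(C/\varepsilon)^{\nu\varepsilon B}.$$

The claim follows since $\varepsilon\log(C/\varepsilon)\to0$ as $\varepsilon\to0$.

(c) Let $N_s$ be the number of local minimizers with $s$ nonzero entries. By (5.2) and the inequality of the means, each of their supports satisfies $\det Q_S\ge(c\,(s/B)^\nu)^s$.

The numbers $\det Q_S$ are the diagonal entries of the exterior power $\wedge^sQ$. For $m\ge1$, Jensen's inequality bounds $(\det Q_S)^m$ by the corresponding diagonal entry of $(\wedge^sQ)^m$. Taking the trace and using Lemma 2.2(b), we obtain

$$N_s\le\big(C(B/s)^\nu\big)^{ms}\sum_{j_1<\dots<j_s}(\sigma_{j_1}\cdots\sigma_{j_s})^{2m}. \tag{5.3}$$

Choose $m\ge1$ with $q=2am>1$. Then

$$\sum_{j_1<\dots<j_s}(j_1\cdots j_s)^{-q}\le s^{-qs}\prod_{j\ge1}\big(1+(s/j)^q\big)\le s^{-qs}\exp\Big(s\int_0^\infty\log(1+u^{-q})\,du\Big).$$

Hence $N_s\le(CB^{\nu/(\nu+2a)}/s)^{m(\nu+2a)s}$. The upper bound follows from (4.1), because $B^{\nu/(\nu+2a)}=(\beta p)^{-2/(2-p+2ap)}$.

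For $A=\operatorname{diag}(j^{-a})$ take $b=s^{-1/2}(e_1+\dots+e_s)$. Condition (5.1) holds in each of the first $s$ coordinates if $\beta p<s^{-ap}(4s)^{-(2-p)/2}$. There are then $2^s$ local minimizers, with $s$ of the asserted order.

(d) For $m=1$ the sum in (5.3) is at most $C^se^{-as^2}$. Thus $N(\beta)\le\sum_{s\ge0}(CB^\nu)^se^{-as^2}=\exp(O(\log^2B))$. □

## 6 A Randomized Method for Listing the Local Minimizers

Let $0<p<1$, and let the problem be normalized. We assume $K\ge1$, since otherwise $0$ is the only stationary point. For a finite set $S$ and signs $\epsilon\in\{-1,1\}^S$ define

$$\Omega(S,\epsilon)=\{x\in\mathbb R^S:\ \epsilon_ix_i>0\text{ for }i\in S,\ \ Q_S\ge(1-p)D(x)\}.$$

Restricting a function to the region where its Hessian is semidefinite is a device used for cubic polynomials in [AZ]. Let $M_s=(C_pK/s)^{\nu s}$, and fix a failure probability $0<\delta\le\frac12$.

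**Random Weight Method**

1. For $s=1,\dots,\lfloor K\rfloor$, run $\mathcal E(s,\pi_s)$ independently $\lceil M_s\log(KM_s/\delta)\rceil$ times. Record the supports of size $s$ that occur.
2. For each recorded $S$ and each $\epsilon$ with $\Omega(S,\epsilon)\ne\emptyset$, minimize $J$ over $\Omega(S,\epsilon)$.
3. Return the list consisting of these minimizers and $0$.

**Theorem 6.1.** *All problems solved by the method are convex. Their number is at most $e^{CK}\log(1/\delta)$, where $C$ depends only on $p$. If they are solved exactly, then with probability at least $1-\delta$ the list contains every local minimizer of (1.1). In that case its elements of least cost are precisely the global minimizers.*

*Proof.* The set $\Omega(S,\epsilon)$ is convex because $|t|^{p-2}$ is convex on each half-line. It is closed because the matrix inequality keeps each $|x_i|$ away from $0$. Along a nontrivial segment $x+th$ in this set, the second derivative of $J$ is

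$$(Q_Sh,h)-\beta p(1-p)\sum_{i\in S}h_i^2|x_i+th_i|^{p-2}.$$

This is nonnegative and strictly concave in $t$, and hence positive inside the segment. So $J$ is strictly convex on $\Omega(S,\epsilon)$. It is also coercive, and thus has a unique minimizer there if the set is nonempty. By Lemma 2.2(a), a local minimizer of (1.1) with support $S$ and signs $\epsilon$ is this minimizer.

By Theorem 4.1, a given admissible support of size $s$ is missed in Step 1 with probability at most $\delta/(KM_s)$. There are at most $M_s$ such supports and at most $K$ values of $s$. Hence all are recorded with probability at least $1-\delta$.

The bound on the number of problems follows from $M_s\le e^{\nu C_pK}$ and $2^s\le2^K$. The last assertion holds because (1.1) has a global minimizer, see [Z] or [IK, Theorem 2.1]. □

**Remark 6.1.** The method does not run in polynomial time. The first example below shows that the list itself may have to contain $e^{cK}$ points. It also shows that no experiment returning one support per trial can improve (4.2), except in the constant.

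## 7 Examples

### 7.1 Sharpness for $0<p<1$

Let $\beta p=1$. Let $A$ consist of $s$ blocks, the $j$-th of which has $n$ columns equal to $e_j/\sqrt n$. Then $\|A\|=1$. Take $b=t(e_1+\dots+e_s)$ with $t^2=K/s$. The problem separates into $s$ copies of

$$\min_{x\in\mathbb R^n}\ \frac12\Big(\frac1{\sqrt n}\sum_{i=1}^nx_i-t\Big)^2+\frac1p\sum_{i=1}^n|x_i|^p.$$

By strict subadditivity of $|\cdot|^p$, a minimizer has at most one nonzero entry. The vector $\sqrt n\,te_1$ has lower cost than $0$ if

$$n<(p/2)^{2/p}(K/s)^\nu.$$

In this case symmetry gives $n^s$ global minimizers with distinct supports of size $s$. Taking the largest such $n$, we obtain at least $(c_pK/s)^{\nu s}$ of them whenever $s\le c_pK$, for a suitable $c_p>0$. The choice $n=2$ gives $e^{cK}$ global minimizers for large $K$.

Injectivity of $A$ does not improve the bound for local minimizers. At the above points $Q_S$ is diagonal, and the estimate $|x_i|^{2-p}\ge2\beta(1-p)/|A_i|_2^2$ of [IK, Corollary 2.1] gives $(1-p)D(x)\le\frac p2Q_S$. By the implicit function theorem and Lemma 2.2(c), all $n^s$ points persist as local minimizers under small perturbations of $A$, including injective ones.

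### 7.2 The case $p=1$

Take the same $A$ and $b$, with $\beta=1$ and $n<K/s$. In each block, place the value $\sqrt n(t-\sqrt n)$ in any one coordinate. All multipliers in the blocks then equal $1$, so these vectors are minimizers, and they have $n^s$ different supports. Thus the count in Theorem 4.2 is sharp apart from the constant and the logarithmic factor. We do not know whether this factor can be removed.

### 7.3 The case $p=0$

Let $\alpha=0$, $\beta=\frac14$, and

$$Q=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad A=Q^{1/2},\qquad A^*b=(1,1)^T.$$

Then $|b|_2^2=\frac43$, and both $(1,0)$ and $(0,1)$ are global minimizers. Take the direct sum of $s$ copies, with the identity and zero data on the remaining coordinates. It has $\kappa=3$, $|b|_2^2/\beta=16s/3$ and $2^s$ global minimizers. So the exponential dependence on $|b|_2^2/\beta$ in Corollary 4.2(b) is necessary. We do not claim that the dependence on $\kappa$ is optimal.

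Assumption (4.5) cannot be dropped. For $\alpha=0$, $A_i=2^{-i}e_1$, $b=e_1$ and $\beta<\frac12$, each of the infinitely many vectors $2^ie_i$ is a global minimizer.
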